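# The Logarithmic Step Is Essentially the Only Step for Coordinate Ascent Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Coordinate Ascent Policy Optimization (CAPO) moves selected logits of a softmax policy in the direction of the sign of the advantage. Su et al. (2023) state that it attains the optimal value whenever the step is at least $u=\log(1/\pi(a|s))$ and every coordinate is selected infinitely often. We ask which steps actually have this property. Among steps $f(u)$ for which $f(u)-u$ has a finite or infinite limit, the guarantee holds if and only if the limit is finite. Smaller steps fail, and so do larger ones, all on one four-state MDP. In particular, the original theorem is false as stated.

We then determine the exact worst-case cost of smaller steps under standard coordinate selection rules. With $k$ actions, discount $\gamma$ and a constant step, Batch CAPO is sign gradient ascent, and its error after $n$ sweeps is $\Theta(n^{-\log_k(1/\gamma)})$. For $k\ge3$, performing the same updates cyclically gives $\Theta(\gamma^{\log^* n})$. We also find the exact exponent for every damped step $cu$ with $0<c<1$.

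## 1 Introduction

CAPO (Su et al., 2023) is an off-policy method that needs only the sign of the advantage. The behavior policy merely decides which coordinates are updated, so no distribution correction is required. Its distinctive ingredient is the step size, which is at least the *surprisal* $\log(1/\pi(a|s))$ of the updated action.

The existing analysis leaves two issues open. (i) *Necessity*: the step condition is presented as sufficient and is one-sided. It is not known whether a learning rate in front of the logarithm is harmless. (ii) *The price of simpler steps*: Su et al. argue informally that constant steps are slower, and their implementation clips the logarithm. Neither variant has a known rate, although the first includes sign gradient ascent, a standard simplification of Adam (Balles and Hennig, 2018). This leads to our question: "*Which step sizes make CAPO globally convergent, and exactly how slow are the natural alternatives?*"

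Every CAPO update improves the policy, whatever its size, so the usual mechanisms of divergence are absent. The key observation is that two increasing $Q$-values can overtake each other repeatedly. Probability then passes back and forth between two mediocre actions, each transfer is an improvement, and the best action is starved. To turn this into tight rates, we build timers and clocks out of MDP states that CAPO itself is training.

**Our Contributions.**

- We characterize the steps that converge under general coordinate selection (Theorem 1). Among the steps $c\log(1/\pi)$, only $c=1$ does. This refutes Theorem 1 of Su et al. and supplies two corrected versions.
- We prove matching upper and lower bounds for constant steps under Batch and Cyclic CAPO (Theorems 2 and 3). To our knowledge, Theorem 2 is the first tight rate for sign gradient ascent on discounted MDPs.
- We prove matching bounds for damped logarithmic steps (Theorem 4), and a lower bound for the clipped step (Proposition 2).

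**Notations.** Logarithms are natural unless a base is shown. We write $\log^* n$ for the number of applications of $\log_2$ needed to bring $n$ to at most $1$. Constants $C$ and implied constants may depend on the number of actions, the discount and the step rule, but never on the number of states.

## 2 Preliminaries

**Markov Decision Processes.** We consider finite MDPs with states $\mathcal S$, actions $\mathcal A$, $k=|\mathcal A|\ge2$, rewards in $[0,1]$ and discount $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. The policy at iteration $m\ge0$ is $\pi_m(a|s)\propto\exp\theta_m(s,a)$, with $\theta_0=0$. Its value, action-value and advantage functions are $V_m$, $Q_m$ and $A_m=Q_m-V_m$. Its *error* is $\|V^*-V_m\|_\infty$.

**Coordinate Generators.** A generator is a sequence of batches $B_m\subseteq\mathcal S\times\mathcal A$. *Batch CAPO* takes $B_m=\mathcal S\times\mathcal A$. *Cyclic CAPO* selects one pair at a time, repeating a fixed order. A *sweep* is one iteration of the former or one full pass of the latter. General generators are required only to satisfy the condition of Su et al.:

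**Condition 1.** Every pair $(s,a)$ belongs to infinitely many batches.

## 3 Methodology

### 3.1 CAPO With a General Step Rule

A *step rule* is a continuous function $f:[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$. With $u_m(s,a)=\log(1/\pi_m(a|s))$, the update is

$$\theta_{m+1}(s,a)=\theta_m(s,a)+f(u_m(s,a))\,\mathbb I\{(s,a)\in B_m\}\,\operatorname{sign}A_m(s,a),$$

where $\operatorname{sign}0=0$. We use the following quantitative form of Lemma 2 of Su et al.

**Lemma 1 (Policy Improvement).** *Fix $s$. Let $w(a)=\pi_m(a|s)e^{\theta_{m+1}(s,a)-\theta_m(s,a)}$ and $Z=\sum_aw(a)$. Then*

$$V_{m+1}(s)-V_m(s)\ \ge\ \frac1Z\sum_a|w(a)-\pi_m(a|s)|\,|A_m(s,a)|.$$

*In particular, $V_m$ and $Q_m$ are nondecreasing in $m$.*

*Proof.* See Appendix A.1. ∎

### 3.2 Asymptotic Convergence With General Coordinate Selection

**Theorem 1.** *Let $f$ be a step rule for which $\lambda=\lim_{u\to\infty}(f(u)-u)$ exists in $[-\infty,+\infty]$.*

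*(a) If $\lambda$ is finite, then $V_m\to V^*$ for every MDP and every generator satisfying Condition 1.*

*(b) If $\lambda=+\infty$, the same holds provided each batch contains at most one action per state.*

*(c) For every $\gamma$ there is an MDP with four states and three actions, independent of $f$, with the following property. If $\lambda=\pm\infty$, some generator satisfying Condition 1 keeps the error at least $\gamma/4$ forever. Its batches have size one if $\lambda=-\infty$, and size at most two if $\lambda=+\infty$.*

*Proof Sketch.* A selected improving action receives the unnormalized weight $e^{f(u)-u}$. If $\lambda$ is finite, it obtains a constant share of the probability, however rare it was. If $\lambda=-\infty$, a sufficiently rare action stays rare. If $\lambda=+\infty$, an even rarer action in the same batch takes almost all the probability. Two successor states whose values keep overtaking each other let either failure repeat forever. Appendix A.2 has the details. ∎

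The failure of large steps does not require increasingly infrequent visits.

**Proposition 1.** *For $f(u)=cu$ with any $c>1$, the same MDP has an eventually periodic generator that satisfies Condition 1 and keeps the error at least $\gamma/4$.*

*Proof.* See Appendix A.3. ∎

**Remark 1.** Theorem 1 of Su et al. asserts convergence under Condition 1 for all steps of size at least $\log(1/\pi)$. The step $1.01\log(1/\pi)$ is therefore a counterexample. Their proof assumes that the $Q$-values at a state are eventually in a fixed strict order, which fails in our example. Parts (a) and (b) recover their conclusion for the exact logarithmic step and for single-coordinate updates. Their Theorems 2–4 concern only those two settings and are not contradicted.

### 3.3 Exact Rates With Specific Coordinate Selection Rules

Let $\mathcal E(n)$ be the supremum of the error after $n$ sweeps over all finite MDPs with $k$ actions and discount $\gamma$. For Cyclic CAPO, the supremum also ranges over the cyclic order.

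**Theorem 2 (Batch CAPO, Constant Step).** *For $f\equiv\eta>0$ and $k\ge2$,*

$$\mathcal E(n)=\Theta\big(n^{-\log_k(1/\gamma)}\big).$$

*The lower bound is attained with $O(\log^2n)$ states.*

*Proof Sketch.* After $T$ iterations, the best action trails by at most $2\eta T$. Until the state recovers, some rival loses $2\eta$ of its lead in every iteration. One Bellman backup is therefore completed by time about $kT$. For the lower bound, timers make the $k-1$ rivals give up their leads one after another. See Appendix B.2. ∎

**Theorem 3 (Cyclic CAPO, Constant Step).** *For $f\equiv\eta>0$ and $k\ge3$,*

$$\mathcal E(n)=\Theta\big(\gamma^{\log^*n}\big).$$

*Proof Sketch.* A clock can make each rival look advantageous just when it is updated. Then no rival loses its lead, and one backup takes $e^{\Theta(T)}$ sweeps. See Appendix B.3. ∎

**Theorem 4 (Batch CAPO, Damped Step).** *For $f(u)=cu$ with $0<c<1$ and $k\ge2$,*

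$$\mathcal E(n)=\Theta\big(n^{-\log_{R_c}(1/\gamma)}\big),\qquad R_c=1+\frac{\log(1+c)}{\log(1/(1-c))}.$$

*The lower bound is attained with $O(\log n)$ states.*

*Proof Sketch.* A large surprisal grows by a factor of about $1+c$ while its action is disadvantageous, and shrinks by a factor of about $1-c$ afterwards. Undoing $T$ iterations takes $(R_c-1)T$ more. See Appendix B.4. ∎

**Table 1.** Summary of the step rules.

| Step $f(u)$ | Always converges under Condition 1? | Batch error after $n$ sweeps |
|---|---|---|
| $\eta$ | No | $\Theta(n^{-\log_k(1/\gamma)})$ |
| $\min\{u,K\}$ | No | $\Omega(n^{-\log_2(1/\gamma)})$ |
| $cu$, $c<1$ | No | $\Theta(n^{-\log_{R_c}(1/\gamma)})$ |
| $u$ | Yes | at most $k\lvert\mathcal S\rvert^2H^4/n$ (Su et al.) |
| $cu$, $c>1$ | No | not determined here |

**Remark 2.** The hard MDP depends on $n$. In Theorems 2 and 4 it has polylogarithmic size, so allowing a prefactor polynomial in $|\mathcal S|$ cannot improve the exponents. The instances for Theorem 3 are large, and that theorem concerns only guarantees that are uniform in $|\mathcal S|$.

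## 4 Discussions

**Batch CAPO and Sign Gradient Ascent.** For a start distribution with full support, the derivative of the value with respect to $\theta(s,a)$ has the sign of $A(s,a)$ (Agarwal et al., 2021). Theorem 2 therefore describes exact sign gradient ascent. Error $\gamma^h$ costs $\Theta(k^h)$ iterations, the number of action sequences of length $h$. When $\gamma>1/k$, this is slower than the $O(1/n)$ guarantee of natural policy gradient (Agarwal et al., 2021). It is nevertheless independent of $|\mathcal S|$, whereas softmax policy gradient can need $|\mathcal S|^{2^{\Omega(H)}}$ iterations (Li et al., 2021).

**Sensitivity to Damping.** The base $R_c$ approaches $1$ only logarithmically as $c\uparrow1$. At $\gamma=0.99$, shortening the logarithmic step by one percent gives a worst-case exponent of about $0.072$.

## 5 The Clipped Step of the Practical Implementation

For numerical reasons, Su et al. implement the step $\min\{u,K\}$ with $K=50$. This rule has $\lambda=-\infty$, so Theorem 1(c) applies to its tabular version. It is also slow with full batches.

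**Proposition 2.** *For $f(u)=\min\{u,K\}$ with $K>0$, Batch CAPO has $\mathcal E(n)=\Omega(n^{-\log_2(1/\gamma)})$, attained with $O(\log n)$ states.*

*Proof.* See Appendix B.4. ∎

Hence, for $\gamma>1/2$, no bound of the form $\mathrm{poly}(|\mathcal S|)/n$ survives clipping. This is an asymptotic worst-case statement and does not bear on their neural experiments.

## 6 Related Work

**Step Sizes in CAPO.** Su et al. note that an oversized step can make one Batch update gain little. They also show that on-policy CAPO with a constant step can fail by ceasing to sample the best action. Our failures occur with exact signs and infinite visitation.

**Slow Unlearning.** The closest earlier idea is due to Laroche and Tachet des Combes (2022). They show that policy gradient needs at least as long to unlearn a preference as to learn it, and that this compounds in a "domino" setting with prescribed $Q$-values. The gates in Appendix B realize that mechanism in an MDP. Li et al. (2021) also compound delays along a chain. The timers, the clocks and the matching upper bounds are what yield exact rates here. Epoch arguments and discount-dependent exponents are familiar from $Q$-learning (Szepesvári, 1997; Even-Dar and Mansour, 2003).

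**Sign Methods.** Vaswani et al. (2026) analyze steepest descent and Adam under non-uniform smoothness, with the softmax bandit objective as an example. The slowdowns above come from $Q$-values that change during training, which does not happen in a bandit.

## 7 Conclusion

Within the class of Theorem 1, convergence of CAPO under general coordinate selection determines the step up to a bounded additive term. Under regular generators, the constant and damped steps studied here still converge, at the exact rates of Theorems 2–4. The corresponding rates for Randomized CAPO, and the behavior of Batch CAPO with $c>1$, remain open.

# Appendix

Every MDP constructed below has an absorbing state $\bot$ with zero rewards. To *stop* means to move to $\bot$. Updates at $\bot$ have no effect and may be inserted anywhere in a generator.

## A Proofs of the Results in Sections 3.1 and 3.2

### A.1 Proof of Lemma 1

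We have $\pi_{m+1}(\cdot|s)=w/Z$ and $\sum_a\pi_m(a|s)A_m(s,a)=0$. Hence

$$I(s):=\sum_a\pi_{m+1}(a|s)A_m(s,a)=\frac1Z\sum_a\big(w(a)-\pi_m(a|s)\big)A_m(s,a).$$

Every term on the right is nonnegative. If $P$ is the transition matrix of $\pi_{m+1}$, the Bellman equations give $V_{m+1}-V_m=\sum_{t\ge0}(\gamma P)^tI\ge I$. ∎

### A.2 Proof of Theorem 1

**Parts (a) and (b).** By Lemma 1, the limits $V_\infty$ and $A_\infty$ exist. Suppose that $A_\infty(s,a)=2\epsilon>0$, and write $p=\pi_m(a|s)$. For large $m$,

$$\epsilon\le A_m(s,a)=\sum_{b\ne a}\pi_m(b|s)\big(Q_m(s,a)-Q_m(s,b)\big)\le H(1-p).$$

Whenever $(s,a)$ is then selected, $w(a)-p=p(e^{f(\log(1/p))}-1)$. This function of $p$ is continuous and positive on $(0,1-\epsilon/H]$, and tends to $e^\lambda\in(0,\infty]$ as $p\to0$. It is therefore at least some $\zeta>0$.

In case (a), $Z\le k\sup_ue^{f(u)-u}<\infty$. In case (b), $Z=1+w(a)-p$, so $(w(a)-p)/Z\ge\zeta/(1+\zeta)$. In both cases, Lemma 1 shows that every late selection of $(s,a)$ raises $V(s)$ by a fixed positive amount. This contradicts Condition 1 and $V\le H$.

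Thus $A_\infty\le0$. Equivalently, $\mathcal TV_\infty\le V_\infty$ for the Bellman optimality operator $\mathcal T$. Iterating gives $V^*\le V_\infty$.

**Part (c).** The states are $s,x_1,x_2,\bot$.

- At $x_1$ and $x_2$, every action stops. Action 1 pays $3/4$, and the others pay $0$.
- At $s$, action $i\in\{1,2\}$ pays $0$ and leads to $x_i$. Action 3 pays $\gamma$ and stops.

Write $v_i=V(x_i)\in[1/4,3/4)$ and $p_a=\pi(a|s)$. Then $V^*(s)=\gamma$, and $A(s,3)>0$ always. For $\{i,j\}=\{1,2\}$,

$$A(s,i)=\gamma\big[p_j(v_i-v_j)-p_3(1-v_i)\big].\tag{1}$$

Selecting one coordinate repeatedly preserves the sign of its advantage, since the $Q$-values at that state and the ratios of the other probabilities do not change. Its probability tends to $1$ if the sign is positive, and to $0$ if it is negative. Indeed, an interior limit would keep the steps bounded away from zero and make the logit diverge.

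Let $i_n=1$ for odd $n$ and $i_n=2$ for even $n$, and put $j_n=3-i_n$. Define blocks of updates $\mathcal D_1,\mathcal D_2,\dots$, to be executed in this order. Block $\mathcal D_n$ selects each coordinate of $x_{i_n}$ once, and then selects $(x_{i_n},1)$ until $v_{i_n}>\max\{v_{j_n},5/8\}$. Let $d_n=v_{i_n}-v_{j_n}>0$ be the resulting lead. The numbers $d_n$ do not depend on any update at $s$.

We build the generator in rounds. Round $n$ contains $\mathcal D_n$ and ends with

$$p_3\le\min\{d_{n+1},1/n\}\;p_{i_n}.\tag{2}$$

Round 1 begins with $\mathcal D_1$. Then $A(s,1)=\frac\gamma3(2v_1-\frac54)>0$, and we select $(s,1)$ until (2) holds.

For $n\ge2$, write $i=i_n$, $j=j_n$ and $g(u)=f(u)-u$. The previous round leaves $p_3\le d_np_j$, and updates of $(s,i)$ preserve this inequality. By (1), $A(s,i)<0$ before $\mathcal D_n$ and $A(s,i)>0$ after it.

*Case $\lambda=-\infty$.* Execute $\mathcal D_n$, select $(s,i)$ a total of $N$ times, and then select $(s,3)$ once. Just before the last update, $p_i\to1$ and $u_3\to\infty$ as $N\to\infty$. That update changes the ratio $p_3/p_i$ to $e^{g(u_3)}/p_i$, which tends to $0$.

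*Case $\lambda=+\infty$.* Select $(s,i)$ a total of $N$ times, execute $\mathcal D_n$, and then select the batch $\{(s,i),(s,3)\}$. Just before that batch, $u_i\to\infty$ as $N\to\infty$, while $u_3$ stays bounded. Both advantages are positive, so the new ratio $p_3/p_i$ is $e^{g(u_3)-g(u_i)}$, which tends to $0$.

In either case, a large $N$ gives (2). The resulting generator satisfies Condition 1. After round $n$ we have $V(s)\le\gamma(\frac34+\frac1{4n})$. By monotonicity, $V_m(s)\le3\gamma/4$ for every $m$. ∎

### A.3 Proof of Proposition 1

We modify the case $\lambda=+\infty$. A *full update* of $x_i$ selects its three coordinates together. Let $\mathcal D_1$ consist of $n_0$ full updates of $x_1$, enough to make $v_1>5/8$. Let $\mathcal D_2$ consist of $n_0+1$ full updates of $x_2$, and each later $\mathcal D_n$ of two full updates of $x_{i_n}$. For $n\ge2$, the lead $d_n$ is then the gain from full update number $n_0+n-1$.

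A full update increases the logit lead $\chi\ge0$ of action 1 by $c(\chi+2\log(1+2e^{-\chi}))$. This lies between $\log3$ and $c(\chi+2\log3)$. So $\chi=O((1+c)^n)$, and the gain in value is at least a constant times $e^{-\chi}$. Thus $d_n\ge\exp(-C(1+c)^n)$ for some $C>0$.

At the end of round $n$, let $M_n=\log(p_{i_n}/p_3)$ and $J_n=\log(p_{i_n}/p_{j_n})$. In place of (2), we maintain

$$J_n\ge M_n\ge C(1+c)^{n+1}.$$

This gives $p_3\le d_{n+1}p_{i_n}$, so all signs are as before. A long first round establishes the invariant with $J_1=M_1$.

In round $n+1$, each of the $N$ downward updates multiplies $\log(p_{i_n}/p_{j_n})$ by at least $1+c$. The final batch therefore gives

$$M_{n+1}\ge(c-1)\big((1+c)^NJ_n-M_n\big)\ge(1+c)M_n$$

for a fixed $N$ depending only on $c$. That batch gives action 3 the weight $p_3^{1-c}\ge1$ and leaves the former leader with weight at most $1$. Hence $J_{n+1}\ge M_{n+1}$.

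The rounds are periodic from the third on, and $p_3\to0$ along their ends. The conclusion follows as in A.2. ∎

## B Proofs of the Convergence Rates in Sections 3.3 and 5

In this appendix, time subscripts count sweeps, and sweep $n$ leads from time $n$ to time $n+1$.

### B.1 Supporting Lemmas

Call $T'$ a *$(T,\epsilon)$-recovery time* if $V_{T'}(s)\ge\max_aQ_T(s,a)-\epsilon$ at every state of every instance.

**Lemma 2.** *Let $T_0=0$, and let $T_{h+1}$ be a $(T_h,(\gamma/2)^{h+1})$-recovery time. Then $\mathcal E(T_h)\le(H+1)\gamma^h$. If $R>1$ and recovery times $RT+O(\log(1/\epsilon))$ exist for all $T$ and $\epsilon\le1/2$, then $\mathcal E(n)=O(n^{-\log_R(1/\gamma)})$.*

*Proof.* Since $\mathcal T$ is a $\gamma$-contraction, $\mathcal E(T_{h+1})\le\gamma\mathcal E(T_h)+(\gamma/2)^{h+1}$. This gives the first claim. For the second, $T_{h+1}\le RT_h+O(h+1)$ implies $T_h=O(R^h)$, and $\mathcal E$ is nonincreasing. ∎

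When bounding a recovery time, we fix $s$, choose $a^*\in\arg\max_aQ_T(s,a)$, and put $q=Q_T(s,a^*)$. From time $T$ on, call $s$ *unrecovered* while $V(s)<q-\epsilon$. By monotonicity this is an initial period, and throughout it

$$A(s,a^*)\ge q-V(s)>\epsilon.\tag{3}$$

The lower bounds use MDPs that are acyclic apart from $\bot$ and satisfy $V^*\le1$. We enlarge them without changing the old states or their relative update order, so the old states evolve as before.

A *$(T,G)$-trap*, with $G>0$, is a state $x$ such that $V^*(x)-V_T(x)\ge G$. For a trap we write $v=V^*(x)-G$ and $D=\gamma G$. Then

$$0\le V_n(x)\le v\quad(n\le T),\qquad V_n(x)\le v+G\le1\quad(\text{all }n).$$

At a *bandit state*, all actions stop, action 1 pays $1$, and the others pay $0$. It is a $(T,G)$-trap for every $T$, with some $G>0$ depending on $T$.

A *gate over $y$ with threshold $t\in[0,1]$* is a state where action 1 pays $0$ and leads to $y$, while the other $k-1$ actions pay $\gamma t$ and stop.

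**Lemma 3.** *Let $R>1$ and $C>0$. Suppose that, whenever $\epsilon\le1/8$, $T\ge1$ and $T\ge C\log(T/\epsilon)$, every $(T,G)$-trap can be extended to a $(T',(1-2\epsilon)\gamma G)$-trap with*

$$T'\ge RT-C\log(T/\epsilon).$$

*Then $\mathcal E(n)=\Omega(n^{-\log_R(1/\gamma)})$. The instance is obtained from a bandit state by $O(\log n)$ extensions, each with $T<n$.*

*Proof.* Put $\epsilon_h=2^{-h-3}$, $T_{h+1}=\lceil RT_h-C\log(T_h/\epsilon_h)\rceil$ and $R_1=(1+R)/2$. Choose $T_0\ge2$ so large that the numbers

$$\rho_h=\frac{C\log(T_0R_1^h/\epsilon_h)}{T_0R_1^h}$$

sum to at most $\min\{1/2,R-R_1\}$. Since $\log(T/\epsilon_h)/T$ decreases for $T\ge1$, induction gives $T_h\ge T_0R_1^h$ and $T_{h+1}\ge(R-\rho_h)T_h$. Every extension is thus permitted, and $T_h\ge R^hT_0/2\ge R^h$.

Starting from a bandit state with gap $G_0$, the gap after $h$ extensions is at least $\gamma^hG_0\prod_i(1-2\epsilon_i)\ge\gamma^hG_0/2$. Stop at the first $h$ with $T_h\ge n$. It satisfies $h\le\log_Rn+1$. ∎

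### B.2 Batch CAPO With a Constant Step

**Upper bound.** Let $\Lambda=\log(kH/\epsilon)$. At time $T$, each lead $\theta(s,b)-\theta(s,a^*)$ is at most $2\eta T$. While $s$ is unrecovered, $a^*$ moves up, so no lead increases.

By (3) and $\sum_a\pi(a|s)A(s,a)=0$, in each such iteration some action $b$ with negative advantage satisfies $H\pi(b|s)\ge\epsilon\,\pi(a^*|s)/k$. Its lead is at least $-\Lambda$ and drops by $2\eta$. Each of the $k-1$ rivals can play this role at most $T+\Lambda/(2\eta)+1$ times. Hence $kT+O(\log(1/\epsilon))$ is a recovery time, and Lemma 2 applies.

**Lower bound.** Put $\beta=e^{-2\eta}$. We first build states that act at prescribed times.

**Lemma 4 (Timers).** *There is a constant $C_0>0$ such that, for every integer $\tau\ge1$, a chain of $O(\log2\tau)$ gates ending in a bandit state contains states $y_\tau$ and $z_\tau$ with the following properties.*

1. *$V_\tau(y_\tau)-V_{\tau-1}(y_\tau)\ge(2\tau)^{-C_0}$.*
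2. *For some $o_\tau\in[0,1]$, the signal $X_n=V_n(z_\tau)-o_\tau$ is positive for $n\ge\tau$ and satisfies*

$$|X_n|\le\beta^{\min\{n,2\tau-n\}}\quad(0\le n\le2\tau),\qquad X_n\ge(2\tau)^{-C_0}\beta^{2\tau-n}\quad(\tau\le n\le2\tau).$$

*Proof.* Let $\varphi(j)=1/(1+(k-1)\beta^j)$. For $j\ge0$ we have $\beta^j/k\le\varphi(-j)\le\beta^j$.

Suppose that $y$ *jumps* by $\psi=V_\tau(y)-V_{\tau-1}(y)>0$ at time $\tau$. Let $t$ be the midpoint of these two values, and let $z$ be a gate over $y$ with threshold $t$. In the first $\tau$ iterations, action 1 moves down and the others move up. Afterwards the directions are reversed. Therefore

$$V_n(z)-\gamma t=\gamma\,\varphi\big(-\min\{n,2\tau-n\}\big)\,\big(V_n(y)-t\big).\tag{4}$$

For $n\ge\tau$, the last factor is nondecreasing and at least $\psi/2$. So $z$ jumps by at least $\omega\psi$ at both times $2\tau$ and $2\tau+1$, where

$$\omega=\tfrac\gamma2\min\{\varphi(0)-\varphi(-1),\ \varphi(1)-\varphi(0)\}.$$

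A bandit state jumps by at least $\omega$ at time $1$. Following the binary digits of $\tau$, we obtain a state $y_\tau$ that jumps by $\psi\ge\omega^{1+\log_2\tau}$ at time $\tau$. Let $z_\tau$ be the gate over it described above, and put $o_\tau=\gamma t$. Choose $C_0$ so that $\gamma\omega^{1+\log_2\tau}/(2k)\ge(2\tau)^{-C_0}$ for all $\tau$. Both claims now follow, the second from (4). ∎

**Lemma 5.** *The hypothesis of Lemma 3 holds with $R=k$ and $O(\log T)$ new states per extension.*

*Proof.* **Step 1: Parameters.** Let $\delta=\epsilon/(4k)$ and $\mu=(kT)^{-C_0}$. Let $L$ be the least positive even integer with $3\beta^L<\delta\mu$, so that $L=O(\log(T/\epsilon))$. Let $\ell$ be the largest even integer at most $T-kL$. If $C$ is large enough, then $\ell\ge T/2$.

Set $t_0=0$ and $t_1=\ell$. For $1\le j\le k-2$, set

$$\ell_j=\ell+(j-1)L,\qquad t_{j+1}=t_j+\ell_j,\qquad\tau_j=t_{j+1}/2.$$

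Then $\ell_j+L\le T$ and $2\tau_j\le kT$. Also $\ell\le\tau_j\le t_j$: for $j=1$ these are equalities, and for $j\ge2$ we have $t_j\ge2\ell\ge\ell_j$. Let $X^j_n$ be the signal of a timer $z_{\tau_j}$.

**Step 2: The new state.** Let $x$ be the given trap. The new state $s$ has an action $a^*$ that pays $0$ and leads to $x$. Its other actions $b_0,\dots,b_{k-2}$ satisfy

$$Q_n(s,b_j)=\gamma v+D\Big(\epsilon+\delta\sum_{1\le i\le k-2,\ i\ne j}X^i_n\Big).$$

To realize this, $b_j$ moves to each timer in the sum with probability $G\delta$ and otherwise stops. Its reward is $\gamma v+D(\epsilon-\delta\sum_{i\ne j}o_{\tau_i})\in[0,1]$. Under every policy, $Q(s,b_j)-\gamma v$ lies in $[\frac34\epsilon D,\frac54\epsilon D]$. In particular, $V^*(s)=\gamma v+D\le1$.

Put $W_n(a)=e^{\theta_n(s,a)-\eta n}$. This weight starts at $1$, is unchanged by an upward move, and always satisfies $\beta W_n\le W_{n+1}\le W_n$. Action $a^*$ is strictly worst for $n\le T$. Hence $W_n(a^*)=\beta^n$ for $n\le T$, and $W_n(a^*)\le\beta^T$ afterwards. Define

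$$F_n=\frac1D\sum_aW_n(a)\big(Q_n(s,b_0)-Q_n(s,a)\big)=F_n^*+\delta\sum_{i=1}^{k-2}W_n(b_i)X^i_n,$$

where $F_n^*$ is the term of $a^*$. Then

$$F_n^*\ge3k\delta\beta^n\quad(n\le T),\qquad F_n^*\ge-\beta^T\quad(n>T).\tag{5}$$

Since $\sum_aW_n(a)\le k$, whenever $F_n>0$ we have

$$A_n(s,b_0)\ge DF_n/k,\qquad A_n(s,b_i)\ge D\big(F_n/k-\delta|X_n^i|\big).\tag{6}$$

**Step 3: The rivals keep their leads.** We claim that, for $0\le j\le k-2$ and $t_j\le n<t_{j+1}$, action $b_0$ and all $b_i$ with $i>j$ move up. We argue by induction on $j$.

For $j=0$, we have $|X_n^i|\le\beta^n$ for every $i$. So (5) gives $F_n\ge2k\delta\beta^n$, and (6) proves the claim.

Let $j\ge1$, and put $\xi=\beta^{\ell_j+L}\ge\beta^T$. We bound the terms of $F_n$ separately.

- For $i<j$, we have $n\ge\tau_i$, so $X_n^i>0$.
- For $i=j$, induction gives $W_{t_j}(b_j)=1$. Hence $W_n(b_j)X_n^j\ge\beta^{n-t_j}\mu\beta^{t_{j+1}-n}=\mu\beta^{\ell_j}$.
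- For $i>j$, we have $2\tau_i-n\ge\ell_i\ge\ell_j+L$, so $|X_n^i|\le\beta^n+\xi$.
- By (5) and $2k\delta\le1$, we have $F_n^*\ge2k\delta\beta^n-2\xi$ for every $n$.

Adding these bounds yields

$$F_n-k\delta(\beta^n+\xi)\ \ge\ \delta\mu\beta^{\ell_j}-3\xi\ >\ 0.$$

The claim follows from (6).

**Step 4: The new trap.** Since $t_{k-1}\ge(k-1)\ell$, the claim gives $W_{k\ell}(b_0)\ge\beta^\ell$. Since $k\ell\ge T$,

$$\pi_{k\ell}(a^*|s)\le\beta^{T-\ell}\le\beta^L\le\epsilon/4.$$

Thus $V_{k\ell}(s)\le\gamma v+2\epsilon D$. So $s$ is a $(k\ell,(1-2\epsilon)\gamma G)$-trap, and $k\ell\ge kT-O(\log(T/\epsilon))$. ∎

Lemmas 3 and 5 give the lower bound with $O(\log^2n)$ states. This proves Theorem 2. ∎

### B.3 Cyclic CAPO With a Constant Step

**Upper bound.** While $s$ is unrecovered, $a^*$ moves up in every sweep. Just before its update in sweep $n\ge T$, its logit is at least $\eta(n-2T)$, and every other logit is at most $\eta(n+1)$. Its probability is therefore $p\ge e^{-\eta(2T+1)}/k$. By Lemma 1 with $Z\le e^\eta$, the update raises $V(s)$ by at least $(1-e^{-\eta})p\epsilon$.

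Hence $T+\lceil Ce^{2\eta T}/\epsilon\rceil$ is a recovery time. The sequence in Lemma 2 then satisfies $T_h\ge h$ and $T_{h+1}\le e^{O(T_h+1)}$. So $\log^*T_h\le h+O(1)$, and $\mathcal E(n)=O(\gamma^{\log^*n})$.

**Lemma 6 (Clocks).** *Let $k\ge3$ and $\kappa=\eta/(C_0+2)$. For all sufficiently large $T$ and all $\epsilon\in[\beta^{T/2},1/8]$, every $(T,G)$-trap extends to an $(N,(1-2\epsilon)\gamma G)$-trap with $N=\lfloor e^{\kappa T}\rfloor$.*

*Proof.* A *clock* consists of disjoint chains from Lemma 4 for $\tau=1,\dots,N$. Order its coordinates state by state, with each state before its successor. During its $k$ consecutive updates, a state sees the $Q$-values from the start of the sweep. Its actions $2,\dots,k$ have equal $Q$-values, so its signs do not depend on its own policy. One sweep of a clock thus has the same effect as one Batch iteration.

Let $Y=\frac1N\sum_\tau V(y_\tau)\in[0,1]$. In each sweep $n<N$, Lemma 4 shows that $Y$ grows by at least $\nu=(2N)^{-C_0}/N$. For large $T$, the choice of $\kappa$ gives $N\ge T$ and $\nu>4\beta^{T/2}$. Hence

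$$\epsilon\nu/4>\beta^T.\tag{7}$$

Take three identical clocks, with current readings $Y^1,Y^2,Y^3$. The new state $s$ has an action $a^*$ that pays $0$ and leads to the trap $x$. Its other actions $b_1,\dots,b_{k-1}$ satisfy

$$Q(s,b_1)=\gamma v+\epsilon D\Big(\frac12+\frac{Y^1+Y^3}4\Big),\qquad Q(s,b_j)=\gamma v+\epsilon D\Big(\frac12+\frac{Y^2}2\Big)\quad(j\ge2).$$

Each of them pays $\gamma v+\epsilon D/2$. With probability $\epsilon G/2$ it moves to a uniformly random state $y_\tau$ of the relevant clock or clocks, and otherwise it stops. Again $V^*(s)=\gamma v+D$. Use the cyclic order

$$\text{clock 1};\quad(s,b_1);\quad\text{clock 2};\quad(s,b_2),\dots,(s,b_{k-1});\quad\text{clock 3};\quad(s,a^*);\quad\text{the old coordinates}.$$

The three readings agree at the start of each sweep. Consequently, when an action $b_j$ is updated in a sweep $n<N$, it is a best action among $b_1,\dots,b_{k-1}$, and it beats one of them, say $b'$, by at least $\epsilon D\nu/4$.

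We show by induction that all these updates are upward. For $n\le T$, action $a^*$ is strictly worst, so $b_j$ moves up and $a^*$ moves down. For $T<n<N$, induction gives $\theta(s,b')\ge\eta n$, while $\theta(s,a^*)\le\eta(n-2T)$. Thus $\pi(a^*|s)\le\beta^T\pi(b'|s)$, and by (7),

$$A(s,b_j)\ge\pi(b'|s)\,D\,\big(\epsilon\nu/4-\beta^T\big)>0.$$

Therefore $\pi_N(a^*|s)\le\beta^T\le\epsilon$, and $V_N(s)\le\gamma v+2\epsilon D$. ∎

Start from a bandit state with a large $T_0$, and apply Lemma 6 with $\epsilon_h=2^{-h-3}$ and $T_{h+1}=\lfloor e^{\kappa T_h}\rfloor$. Then $T_h\ge2^hT_0$, so $\epsilon_h\ge\beta^{T_h/2}$ as required. Moreover, $\log^*T_h\ge h-O(1)$, and the gap after $h$ extensions is at least $\gamma^hG_0/2$. Choosing $h=\log^*n+O(1)$ with $T_h\ge n$ proves Theorem 3. ∎

### B.4 Batch CAPO With Damped and Clipped Steps

**Upper bound in Theorem 4.** By definition, $(1-c)^{R_c-1}(1+c)=1$. The weights in Lemma 1 are $w(a)=\pi_n(a|s)^{1-c\operatorname{sign}A_n(s,a)}\le1$. So $Z\le k$, and

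$$u_{n+1}(s,a)\le\big(1-c\operatorname{sign}A_n(s,a)\big)\,u_n(s,a)+\log k.$$

It follows that $u_T(s,a^*)\le\frac2c(1+c)^T\log k$. While $s$ is unrecovered,

$$u_{T+j}(s,a^*)\le(1-c)^ju_T(s,a^*)+\tfrac1c\log k.$$

Thus $p=\pi_n(a^*|s)\ge k^{-3/c}$ at all unrecovered times $n\ge R_cT$. At such a time there are two cases.

- If $p\le1/2$, then $w(a^*)-p\ge(1-2^{-c})p$.
- If $p>1/2$, every action $b$ with negative advantage has $\pi_n(b|s)-w(b)\ge(1-2^{-c})\pi_n(b|s)$. These actions satisfy $\sum_b\pi_n(b|s)|A_n(s,b)|\ge pA_n(s,a^*)$.

In both cases, Lemma 1 and (3) give

$$V_{n+1}(s)-V_n(s)\ge(1-2^{-c})\,k^{-1-3/c}\,\big(q-V_n(s)\big).$$

So $R_cT+O(\log(1/\epsilon))$ is a recovery time, and Lemma 2 applies.

**Lower bounds.** Extend a $(T,G)$-trap by a single gate $s$ with threshold $v+\epsilon G$. The $k-1$ stopping actions always have equal logits. Let $\chi_n$ be their lead over action 1. Each has surprisal $u(\chi_n)$, where $u(\chi)=\log(k-1+e^{-\chi})$. Put

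$$\sigma(\chi)=f(\chi+u(\chi))+f(u(\chi)).$$

Then $\chi_0=0$ and $\chi_{n+1}=\chi_n+\sigma(\chi_n)$ for $n<T$, while $\chi_{n+1}\ge\chi_n-\sigma(\chi_n)$ for every $n$.

If $\chi_{T'}\ge\log(1/\epsilon)$, then action 1 has probability at most $\epsilon$. In that case $V^*(s)-V_{T'}(s)\ge(1-\epsilon)^2\gamma G$, so $s$ is a $(T',(1-2\epsilon)\gamma G)$-trap. It remains to find such a $T'$ for each step rule.

*Damped step.* For $\chi\ge0$, we have $c\chi\le\sigma(\chi)\le c(\chi+2\log k)$, and $\chi_1=2c\log k$. Hence $\chi_T\ge2c(1+c)^{T-1}\log k$. As long as $\chi_n\ge0$,

$$\chi_{n+1}+2\log k\ge(1-c)(\chi_n+2\log k).$$

By induction, $\chi_{T+j}\ge\log(1/\epsilon)$ whenever $(1-c)^j\chi_T\ge2\log k+\log(1/\epsilon)$. This holds for $0\le j\le(R_c-1)T-O(\log(1/\epsilon))$. Lemma 3 with $R=R_c$ completes the proof of Theorem 4. ∎

*Clipped step.* For $\chi\ge0$, we have $\sigma(\chi)\ge\min\{\log2,K\}$. For $\chi\ge K$,

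$$\sigma_\infty\le\sigma(\chi)\le\sigma_\infty+e^{-\chi},\qquad\sigma_\infty=K+\min\{\log(k-1),K\}.$$

Thus $\chi_T\ge\sigma_\infty T-O(1)$. While $\chi_n\ge K+\log(T/\epsilon)$, it decreases by at most $\sigma_\infty+1/T$ per iteration. It therefore stays above that level until time $2T-O(\log(T/\epsilon))$. Lemma 3 with $R=2$ proves Proposition 2. ∎
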